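# PAC Learning with Nasty Noise Can Be Faster than Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under nasty noise of rate $\eta$, a boolean hypothesis can achieve accuracy $2\eta+\Delta$ for every $\Delta>0$, and no better. Bshouty, Eiron and Kushilevitz achieve this accuracy in polynomial time for boolean combinations of concepts that are learnable from a class of constant VC-dimension $d$. The degree of their polynomial in $1/\Delta$ grows with $d$. We ask whether it must, and show that the degree can be 2 for every $d$, up to logarithmic factors. This matches the number of examples that any learner must read. In particular, half-spaces in dimension $d$ can be learned with accuracy $2\eta+\Delta$, under any distribution, in time $2^{O(d)}\tilde O(\Delta^{-2})$ times a polynomial in the length of an example.

These results follow from a boosting theorem: a weak agnostic learner that tolerates a constant noise rate above $1/3$ yields the optimal accuracy at every rate of nasty noise. We also prove a converse with the same constant $1/3$. Finally, under the subexponential hardness of Learning with Errors, no such speed-up exists for agnostic learning of half-spaces, or for the accuracy $3\eta/2+\Delta$ that is optimal for randomized hypotheses.

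## 1 Introduction

In the *Nasty Sample Noise* model of Bshouty, Eiron and Kushilevitz [9], an adversary inspects the whole sample of a PAC learner [24] and replaces about an $\eta$ fraction of it. They prove that accuracy below $2\eta$ is impossible, and that accuracy $2\eta+\Delta$ requires $\Omega(\eta/\Delta^2)$ examples. Their main result is a composition theorem. If $\mathcal C$ is PAC-learnable from a class of constant VC-dimension $d$, then arbitrary boolean functions of $k$ concepts from $\mathcal C$ can be learned with accuracy $2\eta+\Delta$ in time roughly $(k/\Delta)^{O(d2^d)}$.

The exponent of $k$ has to grow with $d$, since $k$ hyperplanes in $\mathbb R^d$ create on the order of $k^d$ cells whose labels are arbitrary. There is no such reason for the exponent of $1/\Delta$. This suggests the question studied here:

> *Does approaching the $2\eta$ barrier become more expensive, as a power of $1/\Delta$, when the dimension grows?*

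One would expect that it does. The general way to reach $2\eta+\Delta$ is to minimize the disagreement with the sample to within $O(\Delta)$, that is, to learn agnostically. For a single half-space, the algorithm of Matheny and Phillips [19] does this in time $\tilde O(\Delta^{-d})$, and conditional lower bounds are known for finding such a half-space [20]. Minimizing the disagreement to within a factor $1+\xi$ is cheaper [2], but it gives accuracy $(2+\xi)\eta+\Delta$. Taking $\xi=\Delta/\eta$ brings back an exponent that grows with $d$.

We show that the answer is nevertheless negative. The samples on which minimizing disagreement is expensive are not the samples that force error $2\eta$, and a learner can treat the two phenomena separately. Table 1 summarizes the outcome for half-spaces.

| Task | Accuracy | Running time in $d$ and $\Delta$ |
|---|---|---|
| Nasty noise, boolean hypothesis | $2\eta+\Delta$ | $2^{O(d)}\tilde O(\Delta^{-2})$ |
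| Nasty noise, randomized hypothesis | $(3/2+\xi)\eta+\Delta$, fixed $\xi>0$ | $2^{O(d)}\tilde O(\Delta^{-2})$ |
| Nasty noise, randomized hypothesis | $3\eta/2+\Delta$ | not $2^{\mathrm{poly}(d)}\Delta^{-d^{0.99}}$ |
| Agnostic learning | $\mathrm{opt}+\Delta$ | not $2^{\mathrm{poly}(d)}\Delta^{-d^{0.99}}$ |

Table 1: Distribution-free learning of half-spaces. The last two rows rely on Assumption 1.

Section 3 contains the negative results. Section 4 contains the main result, a generic algorithm that turns a weak learner into an optimal one in time $\tilde O(\Delta^{-2})$. The weak learner is only run at a fixed constant accuracy, so its cost does not depend on $\Delta$. Section 5 supplies weak learners and derives the new composition theorem.

The closest earlier work is that of Blanc [4]. Following Cesa-Bianchi et al. [11], he studies randomized hypotheses, and he proves that their optimal distribution-free accuracy is $3\eta/2$. He also observes that they can be rounded to boolean hypotheses when no point is heavy, and that heavy points can be memorized. The gap between $3\eta/2$ and $2\eta$ is the resource that we spend. His algorithm, like the fixed-distribution reduction of Klivans et al. [17], calls an oracle that minimizes disagreement. Our Theorem 2 shows that at accuracy $3\eta/2+\Delta$ a cost of this kind cannot be avoided. Other general reductions for nasty noise appear in [5].

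Several of our tools are borrowed. Voting on some points while tossing coins on others was used in [11] to save examples when learning all subsets of a finite set. Our fitting procedure is logistic boosting [14] with a balancing step in the spirit of Feldman's agnostic booster [13]. Its stopping condition is a weak form of calibrated multiaccuracy (see [10]), whose relevance to nasty noise was pointed out in [4]. The sources of the lower-bound techniques are given in Section 3.

## 2 Preliminaries

The instance space is $\mathcal X\subseteq\{0,1\}^n$, and labels are $\pm1$. For half-spaces, a point is a vector of $d$ rationals of total length $n$. The notation $\tilde O$ hides a fixed power of $\log(2/(\Delta\delta))$, where $\delta$ is the confidence parameter. Time bounds include the time to evaluate the hypothesis at a point.

### 2.1 Models of Learning

A *coin rule*, or randomized hypothesis, is a function $q:\mathcal X\to[-1,1]$. It predicts $+1$ at $x$ with probability $(1+q(x))/2$, so its error on an example $(x,y)$ is $(1-yq(x))/2$. Boolean hypotheses are a special case.

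In the Nasty Sample Noise (NSN) model, the learner asks for $m$ examples. A sample $S_g$ of $m$ independent points is drawn from an unknown distribution $D$ and labeled by the target $c\in\mathcal C$. The adversary sees $S_g$, chooses $E$ of its examples, and replaces them by arbitrary examples, possibly the same ones. The marginal distribution of $E$ must be binomial with parameters $m$ and $\eta$. The learner receives the resulting sample $S$. As in [9], the adversary knows the algorithm but not its coin tosses.

**Definition 1:** An algorithm learns $\mathcal C$ under NSN of rate $\eta$ with accuracy $\epsilon$ and confidence parameter $\delta$ if, for every $D$, $c$ and adversary, its output has error at most $\epsilon$ with respect to $D$ and $c$, with probability at least $1-\delta$. The output is boolean unless coin rules are explicitly allowed.

An *agnostic* learner receives independent examples from an arbitrary distribution $P$ on $\mathcal X\times\{\pm1\}$. It must achieve error $\mathrm{opt}+\Delta$ on $P$, where $\mathrm{opt}=\min_{c\in\mathcal C}\Pr_P[c(x)\ne y]$.

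### 2.2 Weak Learners

**Definition 2:** A *$\theta$-weak learner of cost $K$* for $\mathcal C$ draws examples from an arbitrary $P$, runs in time $K$, and outputs an $\ell$-bit description of a function $g:\mathcal X\to[-1,1]$. Whenever $\mathrm{opt}\le\theta$, we have $\mathbf E_P[yg(x)]\ge\gamma$ with probability at least $1/K$. Here $\gamma>0$ and $\ell$ are parameters of the learner, and $n,\ell,1/\gamma\le K$.

We always take $1/4\le\theta<1/2$, and we write
$$\kappa=\frac{1-\theta}{2\theta},\qquad \rho=\max\{\kappa,\,2\kappa-1\}.$$
Thus $1/2<\kappa\le3/2$ and $\rho\le2$. Moreover, $\rho<1$ exactly when $\theta>1/3$.

### 2.3 Two Probabilistic Facts

The first fact follows from Hoeffding's inequality and a union bound, since $\sum_{\Lambda\ge1}2^\Lambda e^{-2\Lambda}<1$.

**Claim 1:** Fix a way of decoding nonempty bit strings into coin rules. With probability at least $1-e^{-r}$, every rule with a code of length $\Lambda$ has error at most its average error on $S_g$ plus $\sqrt{(\Lambda+r)/m}$, simultaneously for all $\Lambda$.

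Bellare and Rompel [3] prove that if $r\ge4$ is even and $Z$ is a sum of $r$-wise independent $[0,1]$-valued variables, with $\mu=\mathbf EZ$, then $\Pr[|Z-\mu|\ge u]\le8((r\mu+r^2)/u^2)^{r/2}$. Taking $u=\xi\mu+4r/\xi$ and rescaling gives the second fact.

**Claim 2:** Let $r\ge4$ be even, let $0<\xi\le1$, and let $Z$ be a sum of $r$-wise independent variables with values in $[0,M]$. With probability at least $1-8e^{-r}$,
$$Z\le(1+\xi)\,\mathbf EZ+4rM/\xi .$$

## 3 Computational Lower Bounds

We first show that beating accuracy $(1+\kappa)\eta$ requires a $\theta$-weak learner. Given $\mathcal C$, add $L$ new points $1,\dots,L$ to the instance space. Let $\mathcal C^+$ consist of the functions that agree with some $c\in\mathcal C$ on $\mathcal X$ and equal $+1$ on exactly one new point.

Hiding an exceptional point in this way follows the lower bound of [4]. The last step of the proof is the hybrid argument that turns refutation into learning [18, 23].

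**Theorem 1:** Let $\mathcal C$ be closed under negation, let $0<\zeta\le\eta\le1/8$, and let $L=\lceil10/\zeta\rceil$. Suppose that $\mathcal C^+$ can be learned by coin rules under NSN of rate $\eta$, with accuracy $(1+\kappa)\eta-\zeta$ and confidence parameter $\zeta/4$, in time $t$. Then $\mathcal C$ has a $\theta$-weak learner of cost $\mathrm{poly}(n,t,1/\zeta)$.

**Proof:** Suppose that $\Pr_P[c(x)\ne y]\le\theta$, and let $P_c$ be $P$ conditioned on $c(x)=y$. Put
$$p=\frac{\eta-1/L}{\theta}\le\frac12,\qquad \eta'=p\theta+\frac{1-p}{L}\le\eta .$$
Let $\tilde P$ return an example from $P$ with probability $p$, and otherwise a uniformly random new point labeled $-1$. We run the learner on $m\le t$ independent examples from $\tilde P$. Let $\bar q$ be the expectation of the coin rule it outputs.

For each $i\le L$, this run is a legal NSN run with the following target and distribution. The target extends $c$ and is positive on $i$. The distribution gives weight $p(1-\theta)$ to the marginal of $P_c$, weight $(1-p)/L$ to each new point $j\ne i$, and weight $\eta'$ to $i$.

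Indeed, away from $i$ the clean labeled distribution is dominated by $\tilde P$, because $(1-\theta)P_c\le P$. The adversary can therefore produce $\tilde P$ by replacing each occurrence of $i$ with an independent draw from the normalized remainder. To make its rate exactly $\eta$, it also chooses each other example with probability $(\eta-\eta')/(1-\eta')$ and leaves it unchanged.

Let $e_c$ be the error of $\bar q$ on $P_c$, and let $s$ be its average probability of predicting $+1$ on a new point. Averaged over $i$, the expected error of the learner is
$$p(1-\theta)e_c+(1-p)(1-1/L)s+\eta'(1-s)\ \ge\ p(1-\theta)e_c+p\theta,$$
since $(1-p)(1-1/L)\ge1/4\ge\eta'\ge p\theta$. By assumption, the left side is at most $(1+\kappa)\eta-3\zeta/4$. On the other hand,
$$p(1-\theta)/2+p\theta=(1+\kappa)(\eta-1/L)\ge(1+\kappa)\eta-\zeta/4 .$$
Hence $p(1-\theta)(1-2e_c)\ge\zeta$, and so
$$\mathbf E_P\Big[\bar q(x)\,\frac{c(x)+y}{2}\Big]=\Pr_P[c(x)=y]\,(1-2e_c)\ge2\zeta .$$

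Now negate the labels drawn from $P$, and let $\bar q'$ be the expected output. The same argument, applied to $-c$, gives $\mathbf E_P[\bar q'(x)(c(x)+y)/2]\le-2\zeta$. Therefore $\mathbf E_P(\bar q-\bar q')^2\ge16\zeta^2$.

Make four independent runs, obtaining $q_1,q_2$ from the original labels and $q_1',q_2'$ from negated labels. Draw a fresh point $x_0$ from $P$ and set
$$V=\tfrac14\big(q_1(x_0)-q_1'(x_0)\big)\big(q_2(x_0)-q_2'(x_0)\big)\in[-1,1].$$
Then $\mathbf EV\ge4\zeta^2$. We regard $V$ as a function of $4m$ labeled examples from $P$, the point $x_0$, and coin tosses. If all $4m$ labels are replaced by fair coins, then $\mathbf EV=0$, because $q_1$ and $q_1'$ become identically distributed.

The weak learner picks $j\le4m$ uniformly. It fixes $x_0$, the coin tosses, and all examples except the $j$th, using true labels before position $j$ and random labels after it. Let $V(x,y)$ be the value obtained with $(x,y)$ in position $j$. The output is
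$$g(x)=\tfrac12\big(V(x,1)-V(x,-1)\big).$$
Since $yg(x)=V(x,y)-\frac12(V(x,1)+V(x,-1))$, the sum over $j$ telescopes. Thus the expected value of $\mathbf E_P[yg]$ is at least $\zeta^2/m$. It follows that $\mathbf E_P[yg]\ge\zeta^2/(2m)$ with probability at least $\zeta^2/(2m)$. □

Thus accuracy $2\eta+\Delta$ requires weak learning at every rate below $1/3$, while accuracy $3\eta/2+\Delta$ requires it at every rate below $1/2$. For half-spaces the latter is expensive. To show this, we use the subexponential hardness of Learning with Errors [21] in its short-secret form [1].

**Assumption 1:** Let $Q\in[\lambda^4,2\lambda^4]$ be prime. Draw the coordinates of $s\in\mathbb Z^\lambda$, and the errors $e$, from the discrete Gaussian of width $\lambda$ truncated to $[-\lambda^2,\lambda^2]$. For no constant $\nu>0$ can an algorithm running in time $2^{\lambda^{1-\nu}}$ distinguish, with constant advantage, samples $(a,\langle a,s\rangle+e\bmod Q)$ with uniform $a\in\mathbb Z_Q^\lambda$ from uniform pairs.

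The next proof combines the exchange of dimension for modulus [7] with a slab argument of the kind used in [12, 22].

**Theorem 2:** Fix $A\ge1$, $0<\nu<1$ and $0<\eta\le1/8$. Under Assumption 1, neither of the following is possible for half-spaces in dimension $d$ in time $2^{d^A}(n/(\Delta\delta))^{d^{1-\nu}}$, whatever the hypothesis class:

1. agnostic learning with error $\mathrm{opt}+\Delta$;
2. learning by coin rules under NSN of rate $\eta$ with accuracy $3\eta/2+\Delta$.

**Proof:** Let $\lambda$ be large, $d=\lceil\lambda^{1/(2A)}\rceil$ and $u=\lceil\lambda/d\rceil$. Split $a$ and $s$ into $d$ blocks of length $u$, padding with zeros. Map a pair $(a,b)$ to the example $(x,y)$, where
$$x_j=\sum_{i=1}^u a_{j,i}Q^{-i}\in[0,1).$$
The label $y$ is $+1$ if $0<b<Q/2$, is $-1$ if $b>Q/2$, and is a fair coin if $b=0$. For uniform pairs, $y$ is a fair coin independent of $x$.

In the other case we may assume $s\ne0$, so that $b$ is uniform. Let $v_j=\sum_i s_{j,i}Q^{i-1}$. Modulo 1, the number $Q^{i-1}x_j$ is within $1/Q$ of $a_{j,i}/Q$. Hence, modulo 1, $\langle v,x\rangle$ is within $(\lambda^3+\lambda^2)/Q\le1/32$ of $b/Q$. Also $|\langle v,x\rangle|<Q^u$.

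Consider the $2Q^u$ slabs
$$z+1/8\le\langle v,x\rangle<z+3/8,\qquad z\in\{-Q^u,\dots,Q^u-1\}.$$
Every example in a slab has $y=1$. Together the slabs contain all examples with $b/Q\in[3/16,5/16]$, an event of probability at least $1/9$. So some slab has weight at least $1/(18Q^u)$. Its indicator is $(c_1-c_2)/2$ for two half-spaces $c_1,c_2$. Therefore $c_1$ or $-c_2$ has error at most $\theta=1/2-\chi$, where $\chi=1/(36Q^u)$.

A $\theta$-weak learner of cost $K$ now distinguishes the two cases in time $\mathrm{poly}(K,\lambda)$: run it $O(K)$ times and test the outputs on fresh examples.

Algorithm (1), with $\Delta=\chi/2$ and $\delta=1/2$, is such a weak learner. Algorithm (2) yields one by Theorem 1 with $\zeta=\Delta=\chi\eta$, since $\kappa\ge1/2+2\chi$. To apply that theorem, embed $\mathcal C^+$ into half-spaces of dimension $d+4$ by
$$x\mapsto(x,1,0,0,0),\qquad j\mapsto(0,\dots,0,1,j,j^2).$$
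The last three weights realize the polynomial $1/2-(j-i)^2$, which is positive only at $j=i$.

In both cases $\log(n/(\Delta\delta))=O(u\log\lambda)$. Thus
$$\log K=O(d^A+d^{1-\nu}u\log\lambda)=O(\sqrt\lambda+\lambda d^{-\nu}\log\lambda),$$
which contradicts Assumption 1. □

## 4 From Weak Learning to Optimal Accuracy

In this section we prove the main result.

**Theorem 3:** Suppose that $\mathcal C$ has a $\theta$-weak learner of cost $K$, and let $0<\xi\le1/8$ and $0<\Delta,\delta<1$. Then, without knowledge of $\eta$, the class $\mathcal C$ can be learned under NSN of rate $\eta$

1. by a boolean hypothesis, with accuracy $\max\{2,\,1+\rho+8\xi\}\,\eta+\Delta$;
2. by a coin rule, with accuracy $(1+\rho+\xi)\eta+\Delta$.

The running time is $\mathrm{poly}(K,1/\xi)\,\tilde O(\Delta^{-2})$, and the sample size is $\mathrm{poly}(n,\ell,1/\gamma,1/\xi)\,\tilde O(\Delta^{-2})$.

To see the idea, consider an adversary that makes the labels look random on a region of weight $2\eta$. If the region consists of many light points, then finding the best concept on it may be hard. But it is also unnecessary, because guessing each label independently costs only about $\eta$. If the region is a single point, then a guess may cost the full $2\eta$. But here the best label is found by a vote.

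The algorithm therefore sets aside a few heavy points that appear with both labels. On the rest of the sample it fits a coin rule, accurately enough to stay strictly below the factor 2. The slack pays for making this rule boolean and for its generalization error.

We use the following parameters. Let $r\ge4$ be the least even integer with $19e^{-r}\le\delta$, and let
$$\tau=\frac\Delta{11},\qquad \sigma=\min\Big\{\gamma,\frac\xi8\Big\},\qquad B=\ln\frac{16}{\sigma^2\tau},\qquad T=\Big\lceil\frac{8(B+2)}{\sigma^2}\ln\frac2\tau\Big\rceil .$$
We describe the algorithm with real arithmetic. Each value of the coin rule results from $O(T)$ applications of maps with bounded Lipschitz constants, so $O(T)$ bits of precision suffice.

### 4.1 Fitting a Coin Rule

For $t\in[-1,1]$, let $a(t)$ be $\kappa t$ truncated to $[-1/2,1/2]$. Let $\psi:[-1,1]\to[-1,1]$ be the odd function given by $\psi(t)=1-(1-t)(1-2a(t))$ for $t\ge0$.

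**Lemma 1:** For every $t\in[-1,1]$,
$$\frac{1-\psi(t)}2\le(1-t)\Big(\frac12-a(t)\Big)\qquad\text{and}\qquad(1-t)(\kappa+a(t))\le\rho .$$

**Proof:** The first inequality is an equality for $t\ge0$. Its left sides at $t$ and $-t$ add up to 1, while its right sides add up to $1+2ta(t)\ge1$. Hence it also holds at $-t$.

For the second inequality, if $\kappa t\ge-1/2$ then $a(t)\le\kappa t$, and the product is at most $\kappa(1-t^2)\le\kappa$. Otherwise the product is $(1-t)(\kappa-1/2)\le2\kappa-1$. □

**Procedure Fit.** The input is a sample $S'$ of at most $m$ examples. Start with the function $G\equiv0$ and repeat the following steps.

1. Let $F=\tanh(G/2)$. Give each example $(x,y)\in S'$ the weight $w=1-yF(x)$, and let $W$ be the total weight. If $W\le\tau m$, stop.
2. Run the weak learner $\lceil K(r+\ln T)\rceil$ times on the distribution $w/W$ over $S'$. The *candidates* are its outputs and the function $-a(F(x))$.
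3. If some candidate $g$ satisfies $\sum_{S'}w\,y\,g(x)\ge\sigma W$, replace $G$ by $G+\sigma g/2$ truncated to $[-B,B]$. Otherwise, stop.

On stopping, output the coin rule $q(x)=\psi(F(x))$.

**Lemma 2:** Procedure Fit makes at most $T$ updates. If $c\in\mathcal C$ disagrees with $I$ examples of $S'$, then with probability at least $1-e^{-r}$,
$$\sum_{(x,y)\in S':\ y=c(x)}\frac{1-yq(x)}2\ \le\ (\rho+\xi)I+\tau m. \tag{1}$$

**Proof:** Let $\varphi(z)=2\ln(1+e^{-z})$ and $\Phi=\sum_{S'}\varphi(yG(x))$. The weight of an example with $yG(x)=z$ is $w(z)=2/(1+e^z)=-\varphi'(z)$. Since $\varphi''\le w$ and $w(z+s)\le e^{|s|}w(z)$, we have
$$\varphi(z+s)\le\varphi(z)-s\,w(z)+s^2w(z)\qquad\text{for }|s|\le1/2 .$$
Before truncation, an update therefore decreases $\Phi$ by at least $\sigma^2W/4$. Truncation increases it by at most $m\varphi(B)\le2me^{-B}\le\sigma^2W/8$.

For $|z|\le B$, the ratio $\varphi(z)/w(z)=(1+e^z)\ln(1+e^{-z})$ lies between $1$ and $B+2$. So every update multiplies $\Phi$ by at most $1-\sigma^2/(8(B+2))$. Initially $\Phi<2m$. After $T$ updates we would have $W\le\Phi\le\tau m$, and the procedure would stop.

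Write $t=yF(x)$, so that $w=1-t$ and $yq(x)=\psi(t)$. Let $\sum_+$ and $\sum_-$ denote sums over the examples that agree and disagree with $c$, respectively. By Lemma 1, the left side of (1) is at most $\sum_+w(1/2-a(t))$. This is at most $W$, which proves (1) if the procedure stops in Step 1.

Step 2 is executed at most $T$ times. Hence, with probability at least $1-e^{-r}$, it finds a good candidate in every round in which $c$ has weighted error at most $\theta$. Assume this event, and suppose that the procedure stops in Step 3. Then $\sum_-w>\theta W$, which gives
$$\tfrac12\textstyle\sum_+w\le\kappa\sum_-w\qquad\text{and}\qquad W\le2I/\theta\le8I .$$
The candidate $-a(F)$ also failed. Since $a$ is odd, this means that
$$-\textstyle\sum_+w\,a(t)\le\sum_-w\,a(t)+\sigma W .$$
Adding these inequalities and applying Lemma 1, we obtain
$$\textstyle\sum_+w\big(\tfrac12-a(t)\big)\le\sum_-(1-t)(\kappa+a(t))+\sigma W\le\rho I+8\sigma I\le(\rho+\xi)I .\qquad\square$$

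### 4.2 The Learning Algorithm

Let $n_x$ be the number of occurrences of the point $x$ in $S$. Call $x$ *contested* if each of the two labels occurs on it more than $\xi n_x$ times. Set
$$\beta=\frac{\xi\tau}{4r},\qquad N=\Big\lceil\frac{8r}{\xi^3}\Big\rceil,\qquad J=\Big\lceil\log_2\frac1\beta\Big\rceil,\qquad b=\max\Big\{n,\Big\lceil\log_2\frac1\tau\Big\rceil\Big\},$$
$$\Lambda_0=T(\ell+2)+rb+n(NJ+36r/\xi),\qquad m=\lceil(\Lambda_0+r)/\tau^2\rceil .$$

**Algorithm NastyBoost:**

1. Obtain a sample $S$ of size $m$.
2. Among the numbers $m,m/2,m/4,\dots$ that exceed $\beta m$, let $M$ be the largest for which at least $N$ contested points have $n_x\in(M/2,M]$. If there is none, let $M=\beta m$. Call $x$ *heavy* if $n_x>M$, and *light* otherwise. Let $A$ be the set of heavy contested points.
3. Remove from $S$ all examples whose points are in $A$. Run Fit on the remaining sample $S'$, obtaining $q$.
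4. Choose a random polynomial of degree less than $r$ over $GF(2^b)$, and read its value at $x$ as a binary fraction $U(x)\in[0,1)$. Let $h_0(x)=1$ if $U(x)<(1+q(x))/2$, and $h_0(x)=-1$ otherwise.
5. Output the hypothesis $h$ that gives each heavy point its majority label in $S$ and equals $h_0$ elsewhere.

Heavy points that are not contested remain in $S'$, even though Step 5 decides them by a vote. This makes $h_0$ correct on most of them, so that $h$ has a short description. The bound $\tilde O(\Delta^{-2})$ on the sample size relies on this.

**Proof of Theorem 3:** The bounds on time and sample size follow from the choice of parameters, since $T$ is polynomial in $1/\gamma$, $1/\xi$ and $\log(2/\Delta)$. We prove part (1) first.

Call an example of $S$ *correct* if its label agrees with the target $c$. Let $n_x^+$ and $n_x^-$ count the correct and incorrect examples at $x$. Let $I_A$ and $I$ be the numbers of incorrect examples on $A$ and outside $A$, respectively. Then $I_A+I\le E$.

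Step 2 guarantees that
$$|A|\le NJ\qquad\text{and}\qquad 4rM/\xi\le\xi I+\tau m. \tag{2}$$
For the first bound, each point of $A$ lies in one of at most $J$ ranges that were rejected, and each such range holds fewer than $N$ contested points. The second bound is immediate if $M=\beta m$. Otherwise, $S'$ contains $N$ contested points with $n_x>M/2$, so $I\ge N\xi M/2\ge4rM/\xi^2$.

Fix $S$ and $q$, and assume that (1) holds. The values $h_0(x)$ are $r$-wise independent, and each follows the coin rule $q$ up to an error of $2^{-b}\le\tau$ in probability. Hence the expected number $\mu$ of correct examples of $S'$ that $h_0$ misclassifies satisfies
$$\mu\le(\rho+\xi)I+2\tau m\le3I+2\tau m. \tag{3}$$

*Errors on the sample.* We count the correct examples that $h$ misclassifies.

- On $A$, a wrong vote at $x$ implies $n_x^+\le n_x^-$. These points contribute at most $I_A$.
- At any other heavy point, a wrong vote implies $n_x^+\le\xi n_x\le2\xi n_x^-$. These points contribute at most $2\xi I$.
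- Each light point contributes at most $M$. By Claim 2, (2) and (3), with probability at least $1-8e^{-r}$ the light points together contribute at most $(1+\xi)\mu+4rM/\xi\le(\rho+5\xi)I+5\tau m$.

Every example of $S_g$ that the adversary did not choose is a correct example of $S$. Thus the number of errors of $h$ on $S_g$ is at most
$$E+I_A+(\rho+7\xi)I+5\tau m. \tag{4}$$

*The length of the hypothesis.* The function $h_0$ is determined by the sequence of updates and by the polynomial, which take $T(\ell+2)+rb$ bits. To describe $h$, we append the list of heavy points at which $h\ne h_0$. These points are of three kinds.

- At most $NJ$ of them lie in $A$.
- At most $2I/(\beta m)$ of them lie outside $A$ and have a wrong vote, since each has $n_x^-\ge\beta m/2$.
- The others have a correct vote and are misclassified by $h_0$. Each has $n_x^+\ge\beta m/2$, so their expected number is at most $2\mu/(\beta m)$.

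Apply Claim 2 to the indicators of the third kind. With probability at least $1-8e^{-r}$, their number is at most
$$\frac{4\mu}{\beta m}+\frac{4r}\xi\le\frac{12I}{\beta m}+\frac{36r}\xi .$$
So $h$ has a code of length at most $\Lambda_0+14nI/(\beta m)$. Since $m\ge nN/\tau^2\ge64nr/(\xi\tau)^2$, we have $\beta m\ge16n/(\xi\tau)$. The length of the code is therefore at most $\Lambda_0+\xi\tau I$.

*The true error.* The decoding rule does not depend on the sample, so Claim 1 applies. With probability at least $1-e^{-r}$, the error of $h$ exceeds its average error on $S_g$ by at most
$$\sqrt{\tau^2+\xi\tau I/m}\le\tau+\xi I/m .$$
Together with (4), this gives
$$\Pr_D[h\ne c]\le\frac{E+I_A+(\rho+8\xi)I}{m}+6\tau\le\max\{2,\,1+\rho+8\xi\}\,\frac Em+6\tau .$$
By Hoeffding's inequality, $E/m\le\eta+\tau$ with probability at least $1-e^{-r}$. The coefficient of $E/m$ is at most 4, so the additive terms total at most $10\tau<\Delta$. The failure probabilities total at most $19e^{-r}\le\delta$. This proves part (1).

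For part (2), run Fit on all of $S$ and output $q$. By Lemma 2, its total error on $S_g$ is at most $E+(\rho+\xi)E+\tau m$. Its code has length at most $\Lambda_0$. Claim 1 and the bound on $E$ complete the proof. □

Taking $\theta=2/5$ and $\xi=1/32$ gives $\rho+8\xi=1$, and hence the form of the theorem that we shall apply.

**Corollary 4:** If $\mathcal C$ has a $2/5$-weak learner of cost $K$, then it can be learned under NSN with accuracy $2\eta+\Delta$ in time $\mathrm{poly}(K)\,\tilde O(\Delta^{-2})$.

Any constant above $1/3$ could replace $2/5$. Theorem 1 shows that $1/3$ is the true threshold, in the following sense.

**Corollary 5:** Let $\mathcal C$ be closed under negation. Then $\mathcal C^+$ is learnable under NSN with accuracy $2\eta+\Delta$, for all $\eta$ and $L$, in time $\mathrm{poly}(n,\log L,1/\Delta,1/\delta)$ if and only if $\mathcal C$ has $(1/3-\zeta)$-weak learners of cost $\mathrm{poly}(n,1/\zeta)$ for all $0<\zeta\le1/18$.

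**Proof:** For $\theta=1/3-\zeta$ we have $\kappa\ge1+4\zeta$. Thus, for $\eta=1/8$ and $\Delta=\zeta/4$, we have $2\eta+\Delta\le(1+\kappa)\eta-\zeta/4$, and Theorem 1 gives the weak learner.

Conversely, we build a $(1/3-3\zeta/2)$-weak learner for $\mathcal C^+$. Suppose that a concept with positive new point $i$ has correlation at least $1/3+3\zeta$ with the labels.

If the new points contribute at most $\zeta$ to this correlation, then $\mathcal X$ has weight at least $1/3$, and the conditional error on $\mathcal X$ is at most $1/3-\zeta$. So the weak learner for $\mathcal C$ applies there. Otherwise, either the constant $-1$ earns correlation $\zeta/2$ on the new points, or $i$ has weight at least $\zeta/4$. In the last case a single draw finds $i$, and with it the concept on the new points, with probability at least $\zeta/4$.

Guess which of the three cases holds, and output 0 on the unused part of the instance space. Since $\rho=1+O(\zeta)$ for this weak learner, Theorem 3 with $\zeta,\xi=\Theta(\Delta)$ completes the proof. □

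## 5 A Composition Theorem with the Optimal Exponent

Let $\mathcal C^\star_k$ be the class of functions $f(g_1,\dots,g_k)$, where $f$ is any boolean function and $g_1,\dots,g_k\in\mathcal C$. As in [9], we assume that $\mathcal C$ is PAC-learnable in polynomial time from a class $\mathcal H$ of VC-dimension $d\ge1$. Concepts of $\mathcal C$ have size polynomial in $n$.

### 5.1 Cells

The *cells* of a list $h_1,\dots,h_t\in\mathcal H$ are the nonempty level sets of the map $x\mapsto(h_1(x),\dots,h_t(x))$. We need the following facts from [8], which are also used in [9, Section 5]. The bound on the number of cells is Sauer's Lemma for the dual class, whose VC-dimension is less than $2^{d+1}$.

**Claim 3:** Given a finite set $R\subseteq\mathcal X$, one can compute a list of $t\le(|R|+1)^d$ functions from $\mathcal H$, in time $\mathrm{poly}(n,(|R|+1)^d)$. With probability at least $7/8$, every $g\in\mathcal C$ agrees on $R$ with some member of the list. The list has at most $(t+1)^{2^{d+1}}$ cells.

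### 5.2 Efficient Algorithms

The algorithm of [9] takes a majority vote in cells that are fine enough for accuracy $\Delta$. We use the same vote as a weak learner, with cells that are only fine enough for constant accuracy.

**Theorem 6:** The class $\mathcal C^\star_k$ can be learned under NSN with accuracy $2\eta+\Delta$ in time
$$(2dk)^{O(d2^d)}\,\mathrm{poly}(n)\cdot\tilde O(\Delta^{-2}).$$

**Proof:** We construct a $2/5$-weak learner. Suppose that $f(g_1,\dots,g_k)$ has error at most $2/5$ on $P$. Draw a set $R$ of $O(dk\log(2k))$ points from $P$, and compute the list of Claim 3.

For each $i$, the class $\{h\triangle g_i:h\in\mathcal H\}$ has VC-dimension $d$. For such a class, $O((d\log(1/\alpha)+\log(1/\delta'))/\alpha)$ random points hit every member of weight at least $\alpha$, with probability at least $1-\delta'$ [6]. Take $\alpha=1/(50k)$ and $\delta'=1/(8k)$. Then, with probability at least $3/4$, every $g_i$ is within distance $1/(50k)$ of some member $h_{j_i}$ of the list. In this case $f(h_{j_1},\dots,h_{j_k})$ is constant on each cell and has error at most $0.42$.

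The number of cells is at most $\Gamma=(2dk)^{O(d2^d)}$. Draw $O(\Gamma)$ further examples and give each cell its majority label, using $+1$ for cells that receive no example. This minimizes the empirical error among at most $2^\Gamma$ functions. By Hoeffding's inequality, with probability at least $7/8$ the result has error at most $0.45$.

We thus have a weak learner with $\gamma=1/10$ and cost $\mathrm{poly}(n,\Gamma)$, and Corollary 4 applies. □

For every non-trivial class, fixed $0<\eta<1/2$ and small constant $\delta$, any learner needs $\Omega(\Delta^{-2})$ examples [9, Theorem 5]. The exponent of $1/\Delta$ in Theorem 6 is therefore optimal.

For a single concept, a better dependence on the dimension follows from the device of Kearns and Li [16] of hoping that a small sample is free of noise.

**Theorem 7:** Suppose that $\mathcal C$ is learnable without noise, with accuracy $1/20$ and confidence parameter $1/2$, from $s$ examples in time $t$. Then it can be learned under NSN with accuracy $2\eta+\Delta$ in time $2^{O(s)}\mathrm{poly}(n,t)\,\tilde O(\Delta^{-2})$, from $\mathrm{poly}(n,t)\,\tilde O(\Delta^{-2})$ examples.

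For half-spaces in dimension $d$, the time is $2^{O(d)}\mathrm{poly}(n)\,\tilde O(\Delta^{-2})$. For every fixed $\xi>0$, a bound of the same form holds for learning half-spaces by coin rules with accuracy $(3/2+\xi)\eta+\Delta$.

**Proof:** Let $c$ have error at most $2/5$ on $P$. Draw $s$ examples and run the noise-free learner for at most $t$ steps. With probability at least $(3/5)^s$, all the examples agree with $c$. Given this event, they are independent draws from $P$ conditioned on $y=c(x)$.

So, with probability at least $(3/5)^s/2$, the output agrees with $y$ with probability at least $0.6\cdot0.95=0.57$. This is a $2/5$-weak learner with $\gamma=1/10$, $\ell=O(t)$ and cost $2^{O(s)}\mathrm{poly}(n,t)$. Theorem 3, with the parameters of Corollary 4, gives the first assertion.

For half-spaces, linear programming achieves any constant accuracy from $s=O(d)$ examples [6]. For the last assertion, fix $\theta<1/2$ with $\rho\le1/2+\xi/2$, and run the noise-free learner with accuracy $(1/2-\theta)/2$. The same argument gives a $\theta$-weak learner with $\gamma=1/2-\theta$ and cost $2^{O(d)}\mathrm{poly}(n)$. Now apply part (2) of Theorem 3 with $\min\{\xi/2,1/8\}$ in place of $\xi$. □

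Corollary 4 is not limited to small dimension, since any agnostic learner run with excess error $1/20$ is a $2/5$-weak learner. For example, polynomial regression learns conjunctions agnostically with excess error $\Delta$ in time $n^{O(\sqrt n\log(1/\Delta))}$ [15]. Under nasty noise, accuracy $2\eta+\Delta$ can therefore be reached in time $n^{O(\sqrt n)}\tilde O(\Delta^{-2})$.

## 6 Conclusion

Once a class can be weakly learned at a constant noise rate above $1/3$, approaching the $2\eta$ barrier costs only a factor $\tilde O(\Delta^{-2})$. This reduces the exponent of $1/\Delta$ in the composition theorem of [9] from $O(d2^d)$ to the optimal value 2. Under Assumption 1, it also makes optimal learning of half-spaces by boolean hypotheses under nasty noise strictly cheaper than agnostic learning, although the nasty adversary is the stronger one. For coin rules, the same speed is available at every constant above $3/2$, and under the same assumption it is lost at $3/2$ itself.

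Our hypotheses are improper, and the analysis uses coins that the adversary cannot see. We do not know whether a learner that must output a half-space, or a deterministic learner, can achieve an exponent of $1/\Delta$ that is independent of the dimension. It would also be interesting to extend Theorem 2 from the factor $2^{\mathrm{poly}(d)}$ to an arbitrary function of $d$.

## References

[1] B. Applebaum, D. Cash, C. Peikert and A. Sahai, "Fast Cryptographic Primitives and Circular-Secure Encryption Based on Hard Learning Problems", *CRYPTO*, 2009.

[2] B. Aronov and S. Har-Peled, "On Approximating the Depth and Related Problems", *SIAM J. on Computing*, 38(3), 2008.

[3] M. Bellare and J. Rompel, "Randomness-Efficient Oblivious Sampling", *FOCS*, 1994.

[4] G. Blanc, "Robust Learning with Optimal Error", arXiv:2604.02555, 2026.

[5] G. Blanc, Y. Huang, T. Malkin and R. A. Servedio, "Is Nasty Noise Actually Harder than Malicious Noise?", *SODA*, 2026.

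[6] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik-Chervonenkis Dimension", *J. of the ACM*, 36(4), 1989.

[7] Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehlé, "Classical Hardness of Learning with Errors", *STOC*, 2013.

[8] N. H. Bshouty, "A New Composition Theorem for Learning Algorithms", *STOC*, 1998.

[9] N. H. Bshouty, N. Eiron and E. Kushilevitz, "PAC Learning with Nasty Noise", *Theoretical Computer Science*, 288(2), 2002.

[10] S. Casacuberta, P. Gopalan, V. Kanade and O. Reingold, "How Global Calibration Strengthens Multiaccuracy", arXiv:2504.15206, 2025.

[11] N. Cesa-Bianchi, E. Dichterman, P. Fischer, E. Shamir and H. U. Simon, "Sample-Efficient Strategies for Learning in the Presence of Noise", *J. of the ACM*, 46(5), 1999.

[12] I. Diakonikolas, D. M. Kane and L. Ren, "Near-Optimal Cryptographic Hardness of Agnostically Learning Halfspaces and ReLU Regression under Gaussian Marginals", arXiv:2302.06512, 2023.

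[13] V. Feldman, "Distribution-Specific Agnostic Boosting", arXiv:0909.2927, 2009.

[14] J. Friedman, T. Hastie and R. Tibshirani, "Additive Logistic Regression: A Statistical View of Boosting", *Annals of Statistics*, 28(2), 2000.

[15] A. T. Kalai, A. R. Klivans, Y. Mansour and R. A. Servedio, "Agnostically Learning Halfspaces", *SIAM J. on Computing*, 37(6), 2008.

[16] M. J. Kearns and M. Li, "Learning in the Presence of Malicious Errors", *SIAM J. on Computing*, 22(4), 1993.

[17] A. R. Klivans, K. Stavropoulos, S. Tikhonov and A. Vasilyan, "Efficient Robust Learning at the Information-Theoretic Limit", arXiv:2609.17655, 2026.

[18] P. K. Kothari and R. Livni, "Improper Learning by Refuting", *ITCS*, 2018.

[19] M. Matheny and J. M. Phillips, "Approximate Maximum Halfspace Discrepancy", *ISAAC*, 2021.

[20] A. Munteanu, S. Omlor and J. M. Phillips, "Hardness of High-Dimensional Linear Classification", arXiv:2603.19061, 2026.

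[21] O. Regev, "On Lattices, Learning with Errors, Random Linear Codes, and Cryptography", *J. of the ACM*, 56(6), 2009.

[22] S. Tiegel, "Hardness of Agnostically Learning Halfspaces from Worst-Case Lattice Problems", arXiv:2207.14030, 2022.

[23] S. Vadhan, "On Learning vs. Refutation", *COLT*, 2017.

[24] L. G. Valiant, "A Theory of the Learnable", *Comm. ACM*, 27(11), 1984.
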